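\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\floatname{algorithm}{Procedure}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\reg}{\mathsf{regret}}
\newcommand{\Ts}{T_{\mathsf{static}}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Non-Stationarity in Online Collaborative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation system has to learn from users whose tastes change. In the model of Huleihel, Pal and Shayevitz, $N$ users move among $K$ latent types, and in each of $T$ rounds every user rates a new item. Their algorithm must be told the number $V$ of changes per user, and its regret bound is $\delta T+\widetilde O(\sqrt{(1+V)T})$ for a tolerance $\delta$. We show that the cost of changes is nearly linear in $V$. If a constant fraction of the items, and at least $2T$ of them, are likable for each user, we achieve regret
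\[
O\Big(\Delta^{-2}\big[(1+V)\log(2K)+V\log(1+\Delta^2T/V)+KT/N\big]+\eps T/\Delta\Big),
\]
where $\Delta$ is the noise margin and $\eps$ measures disagreement within a type. The algorithm knows none of $V,K,\eps$. It needs no separation between types, no minimum type size and no minimum number of users. For $\Delta\le1/4$ we prove a matching lower bound, apart from the factor $\log(2K)$ when $K$ is unbounded but polylogarithmic in the number of items. This algorithm takes exponential time. Under the assumptions of the earlier analysis, a second algorithm achieves regret $\widetilde O(1+V)$ in polynomial time, also without knowing $V$.
\end{abstract}

\section{Introduction}

Online collaborative filtering (CF) recommends to each user items that similar users have liked. An item is consumed only once, so the system cannot settle on a single good item and must keep transferring information between users. When tastes change, this transfer becomes a source of error: a user who has changed receives poor recommendations and also misleads her former neighbors.

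Huleihel, Pal and Shayevitz \cite{HPS} formalized this problem with $N$ users, $M$ items and $K$ latent user-types. Let $V_1$ and $V_2$ be the largest and the average number of type changes of a user. Their main theorem bounds the expected number of unlikable recommendations per user in $T$ rounds by
\begin{equation}\label{eq:old}
\delta T+O\Big((1+V_1)\Ts+\sqrt{V_1T\,\Ts}+\sqrt{V_2T\,\Ts/\nu}\Big),
\qquad \Ts=\frac{2\log(3N^2/\delta)}{\Delta^4(\gamma_2-\gamma_1)^2}.
\end{equation}
Here $\delta$ is a tolerance, $\Delta$ is the noise margin, $\gamma_2-\gamma_1$ measures the separation between types, and every type holds at least $\nu N$ users at all times. Their algorithm is tuned with $V_1$ and $V_2$, and its analysis requires $N=\Omega(M/\nu)$ \cite[Lemma 3]{HPS}. They ask whether the bound can be tightened, whether knowledge of the variation can be avoided, and what limits apply to all algorithms. This paper addresses the three questions.

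\medskip\noindent\textbf{Main Contributions.}
Our first result, Theorem~\ref{thm:main}, removes the term $\delta T$ and both square roots from \eqref{eq:old}, provided the horizon leaves a constant fraction of the likable items unused. Only the average variation $V_2$ enters the bound, and the algorithm does not know it. The assumptions on separation, type sizes and population size are all dropped. For example, when $V_1$ and $V_2$ are of order $T^c$ with $0<c<1$, the cost of variations falls from order $T^{(1+c)/2}$ to order $T^c\log T$. The main new step is a reduction from simultaneous recommendation without repetition to sequential prediction. The resulting algorithm is not computationally efficient.

Our second result, Theorem~\ref{thm:fast}, keeps the assumptions of the analysis in \cite{HPS} and its full range of horizons. It gives a polynomial-time algorithm, oblivious to the variation, whose regret is linear in $V_2$ up to logarithms.

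Our third result, Theorem~\ref{thm:lower}, is a lower bound for all algorithms. For $\Delta\le1/4$, and $K\ge2$ either bounded or at least $\log^2M$, it shows that Theorem~\ref{thm:main} has the optimal order jointly in $T$, $N$, $K$, $V_2$, $\Delta$ and the disagreement within types.

\medskip\noindent\textbf{Related Work.}
The static model is due to Bresler, Chen and Shah \cite{BCS}. For randomly generated types, Bresler and Karzand \cite{BK} obtain regret $O(\log N+KT/N)$ and nearly matching lower bounds. The two static terms of our lower bound are noisy counterparts of theirs. Other static models without repetition are treated in \cite{Ariu,Pal,Pasteris}. Among these, Pasteris et al.\ \cite{Pasteris} need no separation and make $O(K(N+M))$ excess mistakes in total with noiseless feedback. Like us, they prune optimistic sets of candidate items. Bandits with changing latent states or clusters \cite{Hong,Li} allow arms to be repeated and have square-root regret bounds. We know of no earlier improvement of \eqref{eq:old}.

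A logarithmic cost per change is familiar from problems with a single learner: filtering \cite{KZ}, mean tracking \cite{GIZ} and satisficing bandits \cite{ZZX}. Hiding a change in one of many time slots, as our lower bound does, is a standard device there; see \cite{GIZ}. Our prediction tools are also known. They are exponential weights under bounded label noise \cite{BPS,WGS}, sleeping experts \cite{FSSW}, fixed share \cite{HW}, and the encoding of a small dictionary together with switches among its entries \cite{BW,HPT}. In those works the learner predicts the labels of given instances one at a time. Here it has to choose the instances, never repeat one, and commit to $N$ choices before seeing any of their outcomes.

\section{Model and Learning Problem}

\noindent\textbf{Static Model.}
In each round $t\in[T]$ the algorithm recommends to every user $u\in[N]$ an item $\pi_{u,t}\in[M]$ that $u$ has not rated. The $N$ recommendations are simultaneous. User $u$ has an unknown preference vector $\mathbf p_u\in[0,1]^M$. She rates item $i$ as $+1$ with probability $p_{ui}$ and as $-1$ otherwise, with independent noise. The item is \emph{likable} for her if $p_{ui}>1/2$. Each user has an unknown type in $[K]$.

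\medskip\noindent\textbf{User Variations.}
Let $z_u(t)$ and $\mathbf p_u(t)$ be the type and the preference vector of $u$ in round $t$. Both sequences are arbitrary but fixed in advance, and the vector may change only when the type does. With $S_u=|\{t<T:z_u(t)\ne z_u(t+1)\}|$, put
\[
V_2=\frac1N\sum_uS_u,\qquad V_1=\max_uS_u,\qquad
V_0=|\{t<T: z_u(t)\neq z_u(t+1)\text{ for some }u\}|.
\]
Then $V_2\le V_1\le V_0$. We include $V_0$ because it is the quantity that the proof of \eqref{eq:old} sums over batches, where the statement has $V_1$.

Let $s_{ui}(t)$ be $+1$ if $i$ is likable for $u$ in round $t$, and $-1$ otherwise. The \emph{disagreement within types} is
\[
\eps=\min_{\theta_1,\dots,\theta_K\in\{\pm1\}^M}\frac{|\{(u,i,t):s_{ui}(t)\ne\theta_{z_u(t)}(i)\}|}{NMT}.
\]
We fix minimizers $\theta_k$ and call them \emph{prototypes}. Thus $\eps=0$ means that the type determines the set of likable items. The probabilities may still differ from user to user.

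\medskip\noindent\textbf{Learning Problem and Reward.}
As in \cite{HPS}, the reward is the expected number of likable recommendations per user. We work with its complement,
\[
\reg(T)=T-\mathsf{reward}(T)=\frac1N\sum_{t\in[T]}\sum_{u\in[N]}\pr\big[s_{u\pi_{u,t}}(t)=-1\big].
\]
Logarithms are natural unless marked, $c$ and $C$ denote positive absolute constants, and $V\log(1+x/V)$ is read as $0$ when $V=0$.

\section{Algorithms and Theoretical Guarantees}

We describe two algorithms, \textsc{Sieve} and \textsc{Survey}, and then state their guarantees. Their parameters $\Delta,\mu,\gamma_1,\nu$ come from the assumptions listed below.

\paragraph{Weighted experts.}
Both algorithms keep weights on experts. For a given user and round, an expert either sleeps or marks each item $\pm1$. When a rating $Y$ arrives, the weight of each awake expert is multiplied by $e^{\Delta/2}$ if its mark on the rated item equals $Y$, and by $e^{-\Delta/2}$ otherwise. The awake weights are then rescaled so that their total is unchanged. We call this an \emph{update}.

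\paragraph{The experts of \textsc{Sieve}.}
For $T<\mu M$ define
\[
\sigma=1-\frac{T}{\mu M},\qquad H=\frac{8}{\sigma\mu},\qquad m=\min\{M,\lceil4T/\mu\rceil\}.
\]
The algorithm uses only a uniformly random \emph{pool} $P$ of $m$ items. Time is cut into $B$ blocks of $g=\lceil\Delta^{-2}\rceil$ rounds, the last possibly shorter. An expert consists of a number $k\in[NT]$, vectors $\phi_1,\dots,\phi_k\in\{\pm1\}^P$, and a label in $\{0,\dots,k\}$ for each user and block. It sleeps where the label is $0$, and marks items according to $\phi_y$ where the label is $y\ge1$. If its label changes at $j$ of the $N(B-1)$ pairs formed by a user and a block boundary, its initial weight is
\begin{equation}\label{eq:prior}
2^{-k-km-j-1}\binom{N(B-1)}{j}^{-1}(k+1)^{-N-j}.
\end{equation}
These weights sum to at most one.

\paragraph{Pruning and refilling.}
Each user draws her items from a candidate set $A_u$ (Procedure~\ref{alg:sieve}). Predictions are made \emph{after} the round and serve only to prune these sets. The predictor can therefore process the ratings one at a time, although the recommendations were simultaneous. A set is refilled when it becomes too small, which typically requires either a change of type or many wrong predictions.

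\begin{algorithm}[ht]
\caption{\textsc{Sieve}$(T,\Delta,\mu)$}\label{alg:sieve}
\begin{algorithmic}[1]
\STATE Draw $P$, initialize the weights by \eqref{eq:prior}, and set $A_u\leftarrow\emptyset$ for all $u$.
\FOR{$t=1,\dots,T$}
\STATE For each $u$ with $|A_u|<m/H$, refill $A_u$ with all items of $P$ that $u$ has not rated.
\STATE Draw $\pi_{u,t}$ uniformly from $A_u$, independently for all $u$, and collect the $N$ ratings.
\FOR{$u=1,\dots,N$}
\STATE Draw an expert awake at $(u,t)$, with probability proportional to its current weight.
\STATE Delete from $A_u$ the item $\pi_{u,t}$ and all items that this expert marks $-1$ at $(u,t)$.
\STATE Update the weights with the rating of $u$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Surveys at random times.}
The second algorithm learns the prototypes explicitly. Put $\gamma=1-\gamma_1$, $\Lambda=\log(2NM)$ and
\[
L=\Big\lceil\frac{8\Lambda}{\Delta^4\gamma^2}\Big\rceil,\qquad
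R=\Big\lceil\frac{12M\Lambda}{\nu N\Delta^2}\Big\rceil,\qquad \ell=L+R.
\]
A \emph{phase} is $\ell$ consecutive rounds. \emph{Epochs} $j=0,1,\dots$ follow one another, and epoch $j$ has $2^j$ phases. Let epoch $J$ contain round $T$. Then $J\ell\le(2^J-1)\ell<T$. If $J=0$ we recommend arbitrarily.

At the outset we draw $JL$ distinct \emph{test items} in uniformly random order, and let $I$ be the set of remaining items. Each user independently draws $JR$ distinct \emph{ballot items} from $I$ in the same way. An item is \emph{available} to a user if she has not rated it and it is neither a test item nor one of her ballot items.

A \emph{survey} takes one phase. All users rate the next $L$ test items, and each user rates her next $R$ ballot items. Following the similarity test of \cite{BCS,HPS}, the neighbors of $v$ are $v$ herself and the users whose test ratings have inner product at least $2\Delta^2(1+\gamma_1)L$ with hers. User $v$ \emph{proposes} the vector in $\{\pm1\}^I$ given by the itemwise majority of her neighbors' ballot ratings in this survey, with ties broken arbitrarily. The survey returns a \emph{dictionary}, consisting of the vectors proposed by more than $\nu N/2$ users.

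\begin{algorithm}[ht]
\caption{\textsc{Survey}$(T,\Delta,\gamma_1,\nu)$}\label{alg:survey}
\begin{algorithmic}[1]
\STATE In each epoch $j<J$, hold a survey in one uniformly random phase.
\STATE At the start of epoch $j\ge1$, give each user her own experts: the sequences of entries of the dictionary from epoch $j-1$, indexed by the non-survey rounds of epoch $j$. Weight them by the Markov chain that starts uniformly and is redrawn uniformly with probability $1/T$ at each step.
\STATE In each non-survey round, recommend to each user the available item marked $+1$ by the largest weight of her experts, and update her weights. If the dictionary is empty, recommend any available item.
\STATE After round $T-J\ell$, stop the above and recommend arbitrary unrated items.
\end{algorithmic}
\end{algorithm}

Procedure~\ref{alg:survey} needs only the total weight of each current dictionary entry. The fixed-share recursion \cite{HW} maintains these totals, so the running time is polynomial in $N$ and $M$.

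\medskip\noindent\textbf{Theoretical performance guarantees.}
The following assumptions are those of \cite{HPS}. Whenever one is used, it is required in every round.
\begin{itemize}
\item[\textbf{A1}] \textbf{Margin.} $|p_{ui}-1/2|\ge\Delta>0$ for all $u$ and $i$.
\item[\textbf{A2}] \textbf{Supply.} Every user has at least $\mu M$ likable items, where $\mu>0$.
\item[\textbf{A3}] \textbf{Separation.} For some $0\le\gamma_1<\gamma_2\le1$, the product $\langle2\mathbf p_u-\mathbf 1,2\mathbf p_v-\mathbf 1\rangle$ is at most $4\gamma_1\Delta^2M$ for users of different types, and at least $4\gamma_2\Delta^2M$ for users of the same type.
\end{itemize}
Two examples explain the roles of $\eps$ and $\sigma$ in our bounds.

\begin{example}\label{ex:decoy}
Let $\Delta\le1/4$, with one type and no variations. Choose a random half of the items as decoys, and set $p_{ui}=1/2+\Delta$ on all other items. On a decoy, independently set $p_{ui}=1$ with probability $4\Delta/(1+2\Delta)$, and $p_{ui}=1/2-\Delta$ otherwise. Every rating is then $+1$ with probability $1/2+\Delta$, so decoys cannot be recognized. Every algorithm has average regret at least $T/18$ (Appendix~\ref{app:decoy}). Yet by Hoeffding's inequality, \textbf{A3} holds with $\gamma_1=0$ and $\gamma_2=1/2$, except with probability $N^2e^{-2\Delta^4M}$. Taking $N=M^2$, $T=M/2$ and $M$ large shows that \textbf{A1}--\textbf{A3} alone cannot imply \eqref{eq:old}. The proof of \cite[Lemma 3]{HPS} implicitly takes $\eps=0$, since it treats an item likable for a user as likable for her neighbors. We read \eqref{eq:old} with this hypothesis.
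\end{example}

\begin{example}\label{ex:slack}
Let $r$ be even, $T=r^2$, $M=2r^2$ and $K=r+1$, with noiseless ratings. All types like $r^2-r$ common items, and each type likes $r$ further items that no other type likes. Thus $\mu=1/2$ and $\sigma=0$. Give the users independent uniform types that never change. A user must receive at least $r$ non-common items, and with probability at least $1/2$ the first $r/2$ of them are all unlikable. The regret is at least $\sqrt T/4$ for every $N$. Hence, without separation, logarithmic regret requires some slack $\sigma>0$.
\end{example}

Our main result is expressed through the rate
\[
\Phi(K,V,\eps)=\frac1{\Delta^2}\Big[(1+V)\log(2K)+V\log\Big(1+\frac{\Delta^2T}{V}\Big)+\frac{KT}{N}\Big]+\frac{\eps T}{\Delta}.
\]

\begin{theorem}\label{thm:main}
Assume \textbf{A1}, \textbf{A2} and $T<\mu M$. For all $N$, $K$, $V_2$ and $\eps$, \textsc{Sieve} satisfies
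\[
\reg(T)\le CH\log H\left\{\frac1{\Delta^2}\Big[(1+V_2)\log(2K)+V_2\log\Big(1+\frac{\Delta^2T}{V_2}\Big)+\frac{KT}{\mu N}\Big]+\frac{H\eps T}{\Delta}\right\}.
\]
In particular, if $T\le\mu M/2$, then $\mathsf{reward}(T)\ge T-C_\mu\Phi(K,V_2,\eps)$, where $C_\mu$ depends only on $\mu$.
\end{theorem}

\begin{theorem}\label{thm:fast}
Assume \textbf{A1}--\textbf{A3} and $\eps=0$, and suppose that every type has at least $\nu N>0$ users in every round. For every $T\le\mu M$, the polynomial-time algorithm \textsc{Survey} satisfies
\[
\reg(T)\le1+3\ell\Big[\log_2\Big(1+\frac T\ell\Big)+\min\Big\{V_0,\frac{2V_2}{\Delta\nu}\Big\}\Big].
\]
If $N=\Omega(M/\nu)$, then $\ell=O(\Ts)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\Delta\le1/4$, $\mu\le1/2$, $M$ even, $T\le\mu M$, $K\ge2$ and $\eps\in[0,1]$. Let $V\in[0,T-1]$ be such that $NV$ is an integer. Define $\Phi^-$ as $\Phi$ with $\log(2K)$ replaced by $\log(2+K/\log M)$. For every algorithm, even one that knows all these parameters, there is an instance satisfying \textbf{A1} and \textbf{A2}, with at most $K$ types, $V_2\le V$ and disagreement at most $\eps$, on which
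\[
\reg(T)\ge c\min\{T,\Phi^-(K,V,\eps)\}.
\]
If $V\ge1$ and $4$ divides $N$, the bound $c\min\{T,\Delta^{-2}V\log(2+\Delta^2T/V)\}$ holds already over two-type instances with $V_1\le V$ that satisfy the hypotheses of Theorem~\ref{thm:fast} with $\gamma_1=0$ and $\nu=1/4$.
\end{theorem}

The proofs are in Appendices~\ref{app:main}--\ref{app:lower}. To see what the results give, fix $\mu$ and let $T\le\mu M/2$. In the range of Theorem~\ref{thm:lower}, if $K$ is bounded or $K\ge\log^2M$, then \emph{the minimax regret is $\Theta(\min\{T,\Phi\})$}. For the remaining $K$ the bounds differ by a factor $O(\log\log M)$. The four terms of $\Phi$ are the costs of identifying a type, noticing a change, learning the items, and disagreement within types. Knowing $V_2$, $K$ or $\eps$ in advance does not improve the order.

Under the hypotheses of \cite{HPS} we have $\eps=0$, $KT/N=O(1)$ and $\Delta^{-2}\log(2K)=O(\Ts)$. Since $\log(1+x)\le\sqrt x$, the rate $\Phi$ is then at most a constant times \eqref{eq:old}. It is far smaller when changes are rare: a bounded number of changes per user costs order $\log T$ in place of $\sqrt T$. The population needed for regret a small fraction of $T$ also falls, from order $M/\nu$ to order $K/\Delta^2$.

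Theorem~\ref{thm:fast} covers all horizons up to $T=\mu M$. For fixed $\Delta,\gamma_1,\nu$ and $N=\Omega(M/\nu)$, it gives regret $O((\log T+V_2)\log N)$. When $V_2$ is of order $T^c$ with $0<c<1$ and $N$ is polynomial in $T$, this is $O(T^c\log T)$, which is optimal by the last part of Theorem~\ref{thm:lower}.

\section{Conclusion and Outlook}

A change of taste costs a logarithmic number of bad recommendations in total, including its effect on other users, and this can be achieved without knowing how often tastes change. Several questions remain. We do not know whether the rate $\Phi$ is attainable in polynomial time without separation, or whether the factor $1/(\Delta\nu)$ in Theorem~\ref{thm:fast} can be removed. We have not determined the optimal dependence on $\mu$ and $\sigma$. It would also be useful to treat users whose changes are caused by the recommendations they receive.

\appendix

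\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We start with a lemma on the weight update. It combines the standard arguments of \cite{BPS,FSSW}. Consider finitely many experts with positive initial weights $w_1$ of total at most one. At step $n$, a nonempty set of experts, fixed in advance, is awake. Their marks $h_n$, the current weights and a true sign $s_n$ are measurable with respect to the history $\mathcal F_n$. The next rating satisfies $\E[s_nY_n\mid\mathcal F_n]\ge2\Delta$. Let $q_n$ be the fraction of the awake weight on experts with $h_n\ne s_n$.

\begin{lemma}[Weights]\label{lem:weights}
For every expert $h^*$, with both sums taken over the steps at which $h^*$ is awake,
\[
\sum_n\E q_n\le\frac1{\Delta^2}\log\frac1{w_1(h^*)}+\frac1\Delta\sum_n\pr[h^*_n\ne s_n].
\]
\end{lemma}
\begin{proof}
At such a step the logarithm of the weight of $h^*$ increases by
\[
\tfrac12\Delta Y_n(h^*_n-s_n)-\log\big(1-q_n+q_ne^{-\Delta s_nY_n}\big).
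\]
The first term is at least $-\Delta\mathbf 1[h_n^*\ne s_n]$. We have $\log(1+x)\le x$, and $e^x\le1+x+x^2$ for $|x|\le1$. So the conditional expectation of the logarithm is at most $q_n(-2\Delta^2+\Delta^2)=-\Delta^2q_n$. The weight of $h^*$ is unchanged while it sleeps and never exceeds one. Summing the expected increments proves the claim.
\end{proof}

\subsection{From Recommendation to Prediction}

Consider $A_u$ at the moment when $\pi_{u,t}$ is drawn. Let $n_{u,t}$ be its size. Let $r_{u,t}$ be the number of its items that the expert drawn at $(u,t)$ marks $-1$, and $e_{u,t}$ the number of its items $i$ whose mark differs from $s_{ui}(t)$. Define
\[
\mathcal E=\frac1N\sum_{u,t}\E\frac{e_{u,t}}{n_{u,t}}.
\]

\begin{lemma}[Reduction]\label{lem:red}
$\reg(T)\le\mathcal E+(1+\log H)(2+V_2+H\mathcal E)$.
\end{lemma}
\begin{proof}
Put $a=m/H=\sigma\mu m/8$. Fix $u$ and omit it from the subscripts. Call round $t$ \emph{poor} if fewer than $T+2a$ pool items are likable for $u$ in that round.

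If $m=M$, then $T+2a\le\mu m$ and no round is poor. If $m<M$, then $T+2a\le\mu m/2$. The number $X$ of likable pool items is then hypergeometric, with mean at least $\mu m\ge4T$ and variance at most its mean. By Chebyshev's inequality, a round is poor with probability at most $4/\E X\le1/T$. In both cases the expected number of poor rounds is at most one. Also, a refilled set has at least $m-T\ge2a$ items, so $a\le n_t\le m$ for all $t$.

An unlikable item of $A_u$ is either marked $-1$ or marked wrongly. Since the recommendation is uniform on $A_u$, the regret of $u$ is at most
\begin{equation}\label{eq:split}
\E\sum_t\frac{e_t}{n_t}+\E\sum_t\frac{r_t}{n_t}.
\end{equation}
Divide time into \emph{runs}, each beginning with a refill. If $t$ and $t+1$ lie in the same run, then $n_{t+1}\le n_t-r_t$, and hence $r_t/n_t\le\log(n_t/n_{t+1})$. These terms telescope, and the last round of the run contributes at most one. Thus each run contributes at most $1+\log H$ to $\sum_tr_t/n_t$.

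It remains to count the runs. Consider a run that is not the last, does not begin with a poor round, and contains no change of type of $u$. At least $T+2a$ pool items are likable throughout it. At most $T$ of them are ever rated by $u$, and fewer than $a$ remain in $A_u$ after its final pruning. All the others were in $A_u$ at the refill and were deleted by wrong marks during the run. So $\sum e_t\ge a$ over the run, which gives $H\sum e_t/n_t\ge1$. The expected number of runs is therefore at most
\[
2+S_u+H\,\E\sum_t\frac{e_t}{n_t}.
\]
Substitute this in \eqref{eq:split} and average over $u$.
\end{proof}

\subsection{The Prediction Error}

Condition on $P$, and order the steps $(u,t)$ by round and then by user. The candidate sets of round $t$ are fixed before that round, and the users' draws are independent. We may therefore reveal $\pi_{u,t}$ and its rating only at step $(u,t)$. Given the earlier steps, $\pi_{u,t}$ is uniform on $A_u$ and independent of the expert drawn at this step. Computing in two ways the probability that this expert marks $\pi_{u,t}$ wrongly gives
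\[
\E\frac{e_{u,t}}{n_{u,t}}=\E q_{u,t}.
\]
Here $q_{u,t}$ is as in Lemma~\ref{lem:weights}, with true sign $s_{u\pi_{u,t}}(t)$ and with $\pi_{u,t}$ included in the history. The hypothesis on the rating holds by \textbf{A1}.

We may assume $K\le NT$, by discarding types that never occur. Let $h^*$ be the expert with $k=K$ whose vectors are the prototypes restricted to $P$. Its label is the user's type if that type is constant on the block, and $0$ otherwise. Write $S=NV_2$. Then $h^*$ sleeps for at most $gS\le2S/\Delta^2$ steps. Its number of label changes is $j\le2S$, because a change of type inside a block creates at most two of them and a change at a boundary at most one.

For $b=N(B-1)\le N\Delta^2T$ we have $\log\binom bj\le j+j\log(1+b/j)$, and the right side increases with $j$. Using $m\le5T/\mu$ in \eqref{eq:prior}, we obtain
\begin{equation}\label{eq:code}
\log\frac1{w_1(h^*)}\le CN\Big[(1+V_2)\log(2K)+V_2\log\Big(1+\frac{\Delta^2T}{V_2}\Big)+\frac{KT}{\mu N}\Big].
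\end{equation}

Finally, let $D_{u,t}=\{i:s_{ui}(t)\ne\theta_{z_u(t)}(i)\}$. When $h^*$ is awake, it is wrong on $\pi_{u,t}$ with conditional probability at most $|D_{u,t}\cap P|/(m/H)$. Averaged over $P$, this is $H|D_{u,t}|/M$. The sum over all steps is $H\eps NT$.

\subsection{Collecting Terms}

Apply Lemma~\ref{lem:weights} where $h^*$ is awake, use $q_{u,t}\le1$ where it sleeps, and average over $P$. This gives
\[
\mathcal E\le\frac{1}{N\Delta^2}\log\frac1{w_1(h^*)}+\frac{2V_2}{\Delta^2}+\frac{H\eps T}{\Delta}.
\]
Since $H\ge8$, Lemma~\ref{lem:red} and \eqref{eq:code} now prove Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:fast}}

If $T\le\ell$, then $\ell\log_2(1+T/\ell)\ge T$ and there is nothing to prove. Assume $T>\ell$. Call a user \emph{stable} in a phase if her type is constant on it. Call the phase \emph{quiet} if at most $\Delta\nu N/2$ users are unstable. The number of phases that are not quiet is at most
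\[
V_*=\min\{V_0,\,2V_2/(\Delta\nu)\}.
\]
Note that $V_2\le V_*$, and that $K\le N$ because every type is occupied. A dictionary is \emph{correct} if it equals the set of prototypes restricted to $I$.

\subsection{Surveys in Quiet Phases}

\begin{lemma}\label{lem:survey}
A survey held in a quiet phase returns the correct dictionary with probability at least $1-1/T$.
\end{lemma}
\begin{proof}
The items of the survey were drawn at the outset and have not been rated before by the users who receive them. Earlier recommendations therefore do not affect its distribution.

Take stable users $u\ne v$ and put $c_i=(2p_{ui}-1)(2p_{vi}-1)$. If they have the same type, every $c_i$ is at least $4\Delta^2$, because $\eps=0$. Otherwise the average of the $c_i$ is at most $4\gamma_1\Delta^2$. In both cases the expected inner product of their test ratings is on the correct side of the threshold by at least $2\Delta^2\gamma L$. A wrong decision thus requires a one-sided deviation of $\Delta^2\gamma L$, either in the sum of the sampled $c_i$ or in the ratings given the sampled items. Hoeffding's inequality, which also holds for sampling without replacement \cite{Hoe}, bounds each probability by $\exp(-\Delta^4\gamma^2L/2)\le e^{-4\Lambda}$. So, except with probability $N^2e^{-4\Lambda}$, two stable users are neighbors exactly when they have the same type.

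Now condition on $I$, and fix a type $k$ and an item $i\in I$. Let $n_0$ be the number of unstable users and $n_k$ the number of stable users of type $k$. Since $\Delta\le1/2$, we have $n_0\le\nu N/4$, $n_k\ge3\nu N/4$ and $n_0\le2\Delta n_k/3$. Each user has $i$ on her ballot independently, with probability $r=R/|I|\ge R/M$. Let $G$ be $\theta_k(i)$ times the sum of the ballot ratings of $i$ by stable users of type $k$, minus the number of unstable users with $i$ on their ballot. By independence and $e^x\le1+x+x^2$,
\[
\pr[G\le0]\le\E e^{-\Delta G/2}
\le\exp\Big(-\tfrac34r\Delta^2n_k+\tfrac58r\Delta n_0\Big)
\le\exp\Big(-\tfrac13r\Delta^2n_k\Big)\le e^{-3\Lambda}.
\]
If $G>0$, the majority on $i$ among the stable users of type $k$ together with any set of unstable users equals $\theta_k(i)$.

Hence, except with probability $N^2e^{-4\Lambda}+NMe^{-3\Lambda}\le1/M\le1/T$, every stable user proposes her own prototype. Each prototype then has at least $3\nu N/4$ proposers, and any other vector has at most $\nu N/4$.
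\end{proof}

\subsection{Regret With a Correct Dictionary}

\begin{lemma}\label{lem:track}
Suppose that an epoch starts with a correct dictionary, and that user $u$ changes type $S$ times in it. Her conditional expected regret over its non-survey rounds $t\le T-J\ell$ is at most $(S+1)L$.
\end{lemma}
\begin{proof}
Suppose that two prototypes differ on $xM$ items. Applying \textbf{A1} and \textbf{A3} to one user of each type gives $4\gamma_1\Delta^2\ge4\Delta^2(1-x)-x\ge4\Delta^2-2x$. Thus $x\ge\rho$, where $\rho=2\Delta^2\gamma$.

Let $\mathcal L_k$ be the likable set of type $k$, and $U$ the set of items unavailable to $u$ in round $t$. Then $|U|\le t-1+J\ell<\mu M\le|\mathcal L_k|$. So every type likes some available item, and the symmetric difference of $\mathcal L_k$ and $U$ has size at most $2|\mathcal L_k\setminus U|$. If two types each liked fewer than $\rho M/4$ available items, their prototypes would differ on fewer than $\rho M$ items. Hence at most one type has this property.

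If the dictionary entry of such a type carries at least half of the weight, some available item is marked $+1$ by at least half of the weight. Otherwise, averaging over the available items shows that one of them is marked $+1$ by at least a fraction $\rho/8$ of the weight. In either case, an unlikable recommendation forces $q_t\ge\rho/8$.

The true sequence of prototypes is an expert that never sleeps and is never wrong. Its initial weight is at least $K^{-1}(KT)^{-S}(1-1/T)^{T-1}\ge e^{-1}(KT)^{-S-1}$. By Lemma~\ref{lem:weights}, the regret is at most
\[
\frac8{\rho\Delta^2}(S+1)\big(1+\log(KT)\big)\le(S+1)\frac{8\Lambda}{\Delta^4\gamma}\le(S+1)L.\qedhere
\]
\end{proof}

\subsection{Collecting Terms}

The surveys and the final $J\ell$ rounds cost at most $2J\ell$. Now consider an epoch $j+1$ that begins by round $T-J\ell$, and let $b_j$ be the number of phases of epoch $j$ that are not quiet. The survey of epoch $j$ is held in a uniformly random phase. By Lemma~\ref{lem:survey}, its dictionary is incorrect with probability at most $b_j2^{-j}+1/T$. In that event we charge all of epoch $j+1$, which has at most $2^{j+1}\ell$ rounds. The expected total of these charges is at most $2\ell V_*+1$. By Lemma~\ref{lem:track}, the remaining rounds cost at most $L(J+V_2)$ per user. Altogether
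\[
\reg(T)\le2J\ell+2\ell V_*+1+L(J+V_2)\le1+3\ell(J+V_*),
\]
and $J\le\log_2(1+T/\ell)$. The last assertion of the theorem follows from $\gamma\ge\gamma_2-\gamma_1$ and the definitions of $L$ and $R$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to prove the bound $c\min\{T,x\}$ separately for each of the four terms $x$ of $\Phi^-$. In each case we bound the average regret over a random instance.

Group the items into $M/2$ pairs. Call a prototype \emph{balanced} if it has opposite signs on the two items of every pair. Except in Appendix~\ref{app:decoy}, all prototypes are balanced and $p_{ui}(t)=1/2+\Delta\theta_{z_u(t)}(i)$. Then \textbf{A1} and \textbf{A2} hold, with no disagreement within types.

We use the following change of measure. Suppose that two laws $\pr$ and $\Q$ of an interaction differ only in the conditional laws of the ratings in $d$ prescribed rounds, each time by $\chi^2$-divergence at most $x$. Then $\E_\Q(d\pr/d\Q)^2\le(1+x)^d$, and Cauchy--Schwarz gives, for every event $E$,
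\begin{equation}\label{eq:cs}
\pr[E]^2\le e^{xd}\,\Q[E].
\end{equation}
We may take $x=4\Delta^2$ for a rating against a fair coin. For ratings of opposite bias we may take $x=16\Delta^2/(1-4\Delta^2)\le22\Delta^2$.

\subsection{One User in One Window}

\begin{lemma}\label{lem:window}
Consider one user over $W\le T$ rounds. In each case below there are fixed balanced prototypes and a random type sequence such that every strategy makes the stated expected number of unlikable recommendations.
\begin{itemize}
\item[(a)] With at most $K$ types and no change: at least $c\min\{W,\Delta^{-2}\log(2+K/\log M)\}$.
\item[(b)] With prototypes $\theta,-\theta$ and at most one change: at least $c\min\{W,\Delta^{-2}\log(2+\Delta^2W)\}$.
\end{itemize}
\end{lemma}
\begin{proof}
First let the prototype be $\theta$ or $-\theta$ with equal probability and no change. Under the law $\Q$ in which ratings are fair coins, each recommendation is likable with probability $1/2$. By \eqref{eq:cs}, in each round $t\le\lceil1/(16\Delta^2)\rceil$ the true probability is at most $(e^{1/4}/2)^{1/2}<5/6$. This gives the bound $c\min\{W,\Delta^{-2}\}$. It settles (a) when $W<40$ or $K\le20e^{10}\log M$, and (b) when $\Delta^2W<16$.

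For the rest of (a), put
\[
d=\min\Big\{W,\Big\lfloor\frac{\log(K/(20\log M))}{4\Delta^2}\Big\rfloor\Big\}\ge40,
\qquad f=\max\{Ke^{1-0.3d},\,10\log M\}.
\]
Say that a prototype $\theta$ \emph{favors} a set $A$ of $d$ items if $\sum_{i\in A}\theta(i)\ge0.9d$. For a uniformly random balanced prototype, this sum consists of at most $d$ independent signs after cancellation. So it favors $A$ with probability at most $e^{-0.4d}$. Draw $K$ such prototypes independently, and let $k=\lfloor f\rfloor+1$. The probability that some $A$ is favored by $k$ of them is at most
\[
M^d(eK/k)^ke^{-0.4kd}\le M^de^{-0.1kd}<1.
\]
Fix prototypes for which every $A$ is favored by at most $f$ of them, and let the type be uniform. Let $E$ be the event that the user's prototype favors the first $d$ recommendations. Under fair coins these recommendations are independent of the type, so $\Q[E]\le f/K$. By \eqref{eq:cs} and $4\Delta^2\le1/4$,
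\[
\pr[E]^2\le\max\{e^{1-0.05d},1/2\}=1/2.
\]
Outside $E$, at least $0.05d$ recommendations are unlikable. The expected number is thus at least $d/80$, which proves (a).

For the rest of (b), put $y=\Delta^2W\ge16$ and $d=\lfloor\log y/(44\Delta^2)\rfloor\ge1$. The window contains $n=\lfloor W/d\rfloor\ge22y/\log y$ disjoint slots of $d$ rounds. With probability $1/2$ the prototype is $\theta$ throughout; call this law $\pr_0$. Otherwise it is $\theta$ before a uniformly random slot $j$ and $-\theta$ from that slot on; call this law $\pr_j$. Let $E_j$ be the event that at least half of the recommendations in slot $j$ have $\theta(i)=-1$.

If $\sum_j\pr_0[E_j]\ge1$, the average regret is at least $d/4$. Otherwise, apply \eqref{eq:cs} to the history up to the end of slot $j$, and then Jensen's inequality:
\[
\Big(\frac1n\sum_j\pr_j[E_j]\Big)^2\le\frac{e^{22\Delta^2d}}n\le\frac{\log y}{22\sqrt y}\le\frac14.
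\]
Under $\pr_j$, the complement of $E_j$ costs at least $d/2$. The average regret is then at least $d/8$, which proves (b).
\end{proof}

\subsection{Identifying Types and Noticing Changes}

Give each user $w\le T$ consecutive windows of length $W=\lfloor T/w\rfloor\ge T/(2w)$, and keep her last type in any leftover rounds. Draw the type sequences from Lemma~\ref{lem:window}, independently over users and windows. Everything outside a given user and window can be simulated from the ratings in that window and independent randomness. The lemma therefore applies to each window.

Part (a) with $w=\lfloor V\rfloor+1$ uses at most $V$ changes per user. It gives
\begin{equation}\label{eq:first}
\reg(T)\ge c\min\{T,\,\Delta^{-2}(1+V)\log(2+K/\log M)\}.
\end{equation}

If $V\ge1$, use part (b) with $w=\lfloor(V+1)/2\rfloor\in[V/3,V]$. There are at most $2w-1\le V$ changes per user, and the regret is at least $c\min\{T,\Delta^{-2}V\log(2+\Delta^2T/V)\}$. We may also apply this construction to only half of the users, and fix a quarter of the users at each of $\theta$ and $-\theta$. This loses a factor of two and proves the last assertion of the theorem.

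If $0<V<1$, apply part (b) with $W=T$ to $NV$ users, and keep the others fixed. Since $\log(1+y)\le y$, the regret is at least $c\Delta^{-2}V\log(1+\Delta^2T)$. Moreover
\[
V\log(1+\Delta^2T/V)\le V\log(1+\Delta^2T)+V\log(1/V)\le V\log(1+\Delta^2T)+1,
\]
and the additional $\Delta^{-2}$ is covered by \eqref{eq:first}.

\subsection{Learning the Items}

Assign fixed, known types, with at most $n=\lceil N/K\rceil$ users each. Draw independent uniform balanced prototypes. There is then one unknown sign for each type and each pair of items. Condition on the internal randomness of the algorithm, and reveal the ratings one at a time, by round and then by user. The signs remain independent under the posterior.

Fix a type and a pair, and let $x$ be the posterior mean of their sign. It is a martingale that starts at $0$ and moves only when a user of this type rates an item of this pair. By Bayes' rule it then moves to $(x+2\Delta y)/(1+2\Delta xy)$ for some $y\in\{\pm1\}$. The step has size at most $2\Delta(1-x^2)/(1-|x|)\le4\Delta$.

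Let $Z\le2n$ be the number of such ratings, and $E$ the event that $|x|$ ever reaches $1/2$. Let $U$ count these ratings up to and including the one at which this first happens, with $U=Z$ outside $E$. The second moment of the stopped martingale gives $\pr[E]/4\le16\Delta^2\E U$. Hence
\[
\E Z\le\E U+2n\pr[E]\le(1+128n\Delta^2)\E U.
\]
Just before each of the $U$ ratings we have $|x|<1/2$, so the item is unlikable with conditional probability at least $1/4$. The counts $Z$ sum to $NT$ over all types and pairs. Therefore
\[
\reg(T)\ge\frac{T}{4(1+128n\Delta^2)}\ge c\min\Big\{T,\frac{KT}{N\Delta^2}\Big\}.
\]

\subsection{Disagreement Within a Type}\label{app:decoy}

Use the construction of Example~\ref{ex:decoy}, with a uniformly random set $D$ of $j\le M/2$ decoys. Assumptions \textbf{A1} and \textbf{A2} hold. Call $(u,i)$ \emph{exceptional} if $p_{ui}=1$. The prototype that is $-1$ exactly on $D$ is wrong only at the exceptional entries.

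Draw the whole $N\times M$ table of ratings in advance. Given $D$, its entries are independent and equal $+1$ with probability $1/2+\Delta$. So the table, and hence every recommendation, is independent of $D$. Each recommendation is thus a decoy with probability $j/M$. Given $D$ and the table, the entries in decoy columns are exceptional independently, each with probability at most
\[
\frac{8\Delta}{(1+2\Delta)^2}\le\min\{8\Delta,\,8/9\}.
\]
For $j=M/2$ this gives average regret at least $T/18$, as claimed in Example~\ref{ex:decoy}.

Now take $j=\lfloor\min\{M/2,\eps M/(16\Delta)\}\rfloor$. If $j=0$, then $\eps T/\Delta<16$ and \eqref{eq:first} suffices. Otherwise, let $G$ be the event that at most $\eps NM$ entries are exceptional. On $G$ the disagreement is at most $\eps$. Condition on $D$, on the table, and on a given recommended decoy entry not being exceptional. The expected number of exceptional entries is then at most $8\Delta jN\le\eps NM/2$, so $G$ has conditional probability at least $1/2$ by Markov's inequality.

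For each recommendation, the probability that it is unlikable and $G$ holds is therefore at least $j/(18M)$. Hence some instance in $G$ has regret at least $Tj/(18M)\ge c\min\{T,\eps T/\Delta\}$. This is the last of the four terms, and Theorem~\ref{thm:lower} follows.\qed

\end{document}
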